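# Sharp Dimension Bounds for Hölder Monotone Parametric Generalized Vector Quasiequilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a vector quasiequilibrium problem can be if it satisfies the Hölder-type monotonicity condition of order $\beta$ used in stability theory. Suppose that the bifunction is normalized on the diagonal and is $\gamma$-Hölder continuous and scalarly quasiconvex in its second variable on an open convex subset of $\mathbb R^n$, where $n\ge2$ and $0<\gamma\le1$. For $\alpha=\beta/\gamma\in[1,2]$, the maximal Hausdorff dimension of the set of feasible points is $1+(\alpha-1)\min\{n,2(n-1)/\alpha\}$. The maximum is attained, but the critical Hausdorff measure vanishes when $1<\alpha<2$. Under the further hypotheses of the scalarization method, and without quasiconvexity, the solution set is a single point if $\gamma\le\beta<1+\gamma$. For $\beta\ge1+\gamma$ and a finite-dimensional image space, we find its maximal dimension.

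## 1. Introduction

Vector equilibrium problems include vector optimization problems and vector variational inequalities, and their quasi versions allow the constraint set to depend on the unknown. When the data depend on parameters, a basic question is whether the solutions vary in a Hölder continuous way.

Yên [1] proved such a result for variational inequalities. Bianchi and Pini [2] and Ait Mansour and Riahi [3] treated equilibrium problems under strong pseudomonotonicity and strong monotonicity. Anh and Khanh [4–6] worked with conditions of the form
$$h\|x-y\|^\beta\le d(f(x,y),\mathbb R_+)+d(f(y,x),\mathbb R_+),\tag{1.1}$$
which also cover quasiequilibrium problems; see [7] for related calmness results. S. J. Li and X. B. Li [8] and Hu [9] used scalarization to treat set-valued solution mappings. Peng [10] imposed (1.1) on every linear scalarization of a set-valued bifunction, together with the relation $\alpha\gamma=\beta$. Here $\alpha$ and $\gamma$ are the Hölder exponents of the constraint mapping and of the bifunction.

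This relation creates a difficulty. On a convex set, a moving constraint has $\alpha\le1$, so (1.1) is needed with $\beta\le\gamma$, whereas strong monotonicity supplies $\beta=2$. Subdividing a segment shows that no operator on it is strongly monotone of order less than two. That argument does not apply to (1.1), and both examples in [10] satisfy (1.1) with $\beta=1$. Both, however, are posed on the real line.

Motivated by these examples, we ask how large the set of feasible points and the solution set can be under the hypotheses of [10]. We know of no earlier answer to either question. Put
$$D_n(\alpha)=\begin{cases}0,&0<\alpha<1,\\ 1+(\alpha-1)\min\left\{n,\dfrac{2(n-1)}{\alpha}\right\},&1\le\alpha\le2,\\ n,&\alpha>2.\end{cases}\tag{1.2}$$
For normalized quasiconvex data in $\mathbb R^n$ and $\gamma\le1$, the answer to the first question is exactly $D_n(\beta/\gamma)$ (Theorem 3.5). Theorem 3.7 answers the second. In particular, let the set of feasible points be convex and let the constraint move. Then the hypotheses of [10], with the normalization on the diagonal, allow only one solution. If the data are also quasiconvex, all feasible points lie on a line (Corollary 3.9).

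Our method uses the Heisenberg group of pairs formed by a point and a hyperplane through it, with dilations adapted to $\alpha$. Several ideas come from that subject. Covering at two scales is the device behind the dimension comparison of Balogh, Rickly, and Serra Cassano [11]. Self-affine projections of Heisenberg fractals were studied by Balogh and Tyson [12], and our lower bound uses Falconer's theorem [13]. Straight characteristics that cannot cross are familiar from intrinsic graphs [14]. Kirchheim and Serra Cassano [15] and Magnani and Mirmina [16] obtained analogous results on maximal dimension and critical measure for intrinsic regular hypersurfaces. These works concern different classes of sets.

Section 2 states the problem, the hypotheses, and the tools. Section 3 contains the theorems and two examples.

## 2. Preliminaries

Let $X,Y$ be real normed spaces and $\Lambda,M$ metric spaces. Closed balls are written $B(x,r)$, and $\mathbb R^n$ carries the Euclidean norm and the standard basis $e_1,\dots,e_n$. We write $\dim_H$ and $\mathcal H^s$ for Hausdorff dimension and measure, and $\mathcal N(A,\delta)$ for the least number of balls of radius $\delta$ covering $A$. Put $[t]^\gamma=\operatorname{sgn}(t)|t|^\gamma$.

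Let $C\subset Y$ be a pointed closed convex cone with dual cone $C^*$. Fix $e\in\operatorname{int}C$ and set
$$B_e^*=\{\xi\in C^*:\xi(e)=1\},\qquad[-e,e]=(e-C)\cap(-e+C).$$
Let $K:X\times\Lambda\rightrightarrows X$ and $F:X\times X\times M\rightrightarrows Y$ have nonempty values. For $\lambda,\mu$ in given neighborhoods $N(\lambda_0),N(\mu_0)$, the problem is to find $x\in K(x,\lambda)$ with
$$F(x,y,\mu)\cap(-\operatorname{int}C)=\emptyset\quad\text{for all }y\in K(x,\lambda).\tag{PGVQEP}$$
Its solution set is $S(\lambda,\mu)$. Define
$$E(\lambda)=\{x:x\in K(x,\lambda)\},\qquad E=\bigcup_{\lambda\in N(\lambda_0)}E(\lambda),\qquad\varphi_\xi(x,y,\mu)=\inf_{z\in F(x,y,\mu)}\xi(z).$$
We call $E$ the *set of feasible points*. The set $S_\xi(\lambda,\mu)$ consists of those $x\in E(\lambda)$ with $\varphi_\xi(x,y,\mu)\ge0$ for all $y\in K(x,\lambda)$.

Let $\Omega\subset X$ contain $K(x,\lambda)$ for all $x\in E$ and $\lambda\in N(\lambda_0)$, so that $E\subset\Omega$. The following hypotheses are understood for all $\lambda\in N(\lambda_0)$ and $\mu\in N(\mu_0)$, with fixed constants $\ell\ge0$ and $m,h,\alpha,\beta,\gamma>0$.

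- **(H1)** $K(x_1,\lambda)\subset K(x_2,\lambda)+B(0,\ell\|x_1-x_2\|^\alpha)$ for $x_1,x_2\in E$.
- **(H2)** $F(x,y_1,\mu)\subset F(x,y_2,\mu)+m\|y_1-y_2\|^\gamma[-e,e]$ for $x\in E$ and $y_1,y_2\in\Omega$.
- **(H3)** For every $\xi\in B_e^*$, the function $f=\varphi_\xi(\cdot,\cdot,\mu)$ satisfies (1.1) for all distinct $x,y\in E$.
- **(H4)** $\alpha\gamma=\beta$ and $h>2m\ell^\gamma$.
- **(H5)** $0\in F(x,x,\mu)\subset C$ for $x\in E$.

Conditions (H1)–(H4) are hypotheses of [10, Theorem 3.3], in the form in which its proof uses them. Condition (H5) is the set-valued version of $f(x,x)=0$, and holds in both examples of [10]. We need no regularity in the parameters. Our examples do not depend on the parameters, so they satisfy the remaining Hölder assumptions of [10] trivially.

Since $|\xi|\le1$ on $[-e,e]$, conditions (H2) and (H5) give
$$\varphi_\xi(x,x,\mu)=0,\qquad|\varphi_\xi(x,y_1,\mu)-\varphi_\xi(x,y_2,\mu)|\le m\|y_1-y_2\|^\gamma\tag{2.1}$$
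for $\xi\in B_e^*$, $x\in E$, and $y_1,y_2\in\Omega$.

**Definition 2.1.** A bounded set $A\subset\mathbb R^n$ is *$\alpha$-admissible* if there are $c>0$ and a bounded mapping $\nu:A\to\mathbb R^n$ such that
$$\max\{\langle\nu(x),x-y\rangle,\langle\nu(y),y-x\rangle\}\ge c\|x-y\|^\alpha\quad\text{for all }x,y\in A.\tag{2.2}$$

For an invertible linear map $U$ of $\mathbb R^n$ with singular values $\sigma_1\ge\dots\ge\sigma_n$, and for $0<s\le n$, put $\phi^s(U)=\sigma_1\cdots\sigma_{j-1}\sigma_j^{s-j+1}$, where $j=\lceil s\rceil$.

**Lemma 2.2** (Falconer [13]). *Let $U_1,\dots,U_I$ be invertible linear maps of $\mathbb R^n$ with norms less than $1/3$, and let $0<s\le n$. Suppose that*
$$\sum_{j\ge1}\ \sum_{i_1,\dots,i_j}\phi^s(U_{i_1}\cdots U_{i_j})=\infty.$$
*Then, for almost every $(b_1,\dots,b_I)\in\mathbb R^{nI}$, the unique nonempty compact set $A=\bigcup_i(U_iA+b_i)$ satisfies $\dim_HA\ge s$.*

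For $n\ge2$ and $1<\alpha<2$, we use the notation
$$k=n-1,\qquad a=\alpha-1,\qquad q=ka+\alpha.$$
Then
$$D_n(\alpha)=\min\{q,(q+ka)/\alpha\}.\tag{2.3}$$
Let $J=\mathbb R^k\times\mathbb R^k\times\mathbb R$ and $Q=\{(u,p,t)\in J:|u|,|p|,|t|\le1\}$. An element $g=(u,p,t)$ represents the point $\pi(g)=(u,t)$ with the normal $(p,1)$. The corresponding hyperplane has coordinates
$$P(g)=(p,s),\qquad s=t+\langle p,u\rangle.$$
For $g'=(u',p',t')$, put
$$\Delta(g,g')=t-t'+\langle p,u-u'\rangle,\qquad\Gamma(g,g')=\max\{\Delta(g,g'),\Delta(g',g)\}.$$
For $r>0$, define affine bijections of $J$ and $\mathbb R^n$, respectively, by
$$\begin{aligned}T_{g,r}(u',p',t')&=(u+ru',\ p+r^ap',\ t-r\langle p,u'\rangle+r^\alpha t'),\\ \Phi_{g,r}(p',s')&=(p+r^ap',\ t+\langle p+r^ap',u\rangle+r^\alpha s').\end{aligned}$$
Direct substitution gives
$$\begin{gathered}T_{g,r}(0)=g,\qquad T_{g,r}\circ T_{w,r'}=T_{T_{g,r}(w),\,rr'},\qquad P\circ T_{g,r}=\Phi_{g,r}\circ P,\\ \Delta(T_{g,r}w,T_{g,r}w')=r^\alpha\Delta(w,w'),\qquad\det\Phi_{g,r}=r^q.\end{gathered}\tag{2.4}$$
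Since $P$ is onto, the maps $\Phi_{g,r}$ compose by the same rule as the maps $T_{g,r}$.

**Definition 2.3.** Let $c>0$. A set $W\subset J$ is a *$c$-set* if $\Gamma(w,w')\ge c|u-u'|^\alpha$ for all $w=(u,p,t)$ and $w'=(u',p',t')$ in $W$.

**Remark 2.4.** Closures of $c$-sets are $c$-sets, as are their images and preimages under $T_{g,r}$. We have
$$\Delta(w',w)=s'-s-\langle p'-p,u\rangle,\qquad\Delta(w,w')+\Delta(w',w)=\langle p-p',u-u'\rangle.$$
Hence any two elements of a $c$-set satisfy
$$c|u-u'|^\alpha\le|s'-s-\langle p'-p,u\rangle|+|p-p'|\,|u-u'|.\tag{2.5}$$
If the set contains $0$, applying (2.5) in both orders shows that each of its elements satisfies
$$c|u|^\alpha\le\min\{|s|,|t|\}+|p|\,|u|.\tag{2.6}$$

## 3. Main Results

We first reduce the study of $E$ to that of admissible sets. In Lemmas 3.2–3.4, we assume that $n\ge2$ and $1<\alpha<2$.

**Lemma 3.1.** *Let $\Omega\subset\mathbb R^n$ be open and convex, let $E\subset\Omega$, and let $f:E\times\Omega\to\mathbb R$ satisfy (1.1) on $E$. Suppose that, for each $x\in E$, we have $f(x,x)\ge0$ and the function $f(x,\cdot)$ is quasiconvex and $\gamma$-Hölder continuous with constant $m$. Then $E$ is a countable union of $(\beta/\gamma)$-admissible sets.*

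*Proof.* For $x\in E$, the set $V_x=\{z\in\Omega:f(x,z)<0\}$ is open and convex and does not contain $x$. Choose a unit vector $\nu(x)$ with $\langle\nu(x),z-x\rangle\le0$ for all $z\in V_x$.

The set $E$ is the union of the sets $E_j=\{x\in E:\|x\|\le j,\ B(x,1/j)\subset\Omega\}$. Let $x,y\in E_j$ be distinct. By (1.1), after interchanging them if necessary, $f(x,y)\le-(h/2)\|x-y\|^\beta$. Thus $V_x$ contains the open ball with center $y$ and radius
$$r=\min\{1/j,\ (h/2m)^{1/\gamma}\|x-y\|^{\beta/\gamma}\}.$$
It follows that $\langle\nu(x),x-y\rangle\ge r$. Since $\|x-y\|\le2j$, this gives (2.2) on $E_j$ with exponent $\beta/\gamma$. □

Write $B_R$ for the ball $B(0,R)$ of $\mathbb R^n$.

**Lemma 3.2.** *For every $c>0$ and $\varepsilon\in(0,1)$, there is an integer $R\ge1$ with the following property. If $W$ is a $c$-set containing $0$, and $P(W)$ meets every open ball of radius $1/R$ centered in $B_R$, then $|u|\le\varepsilon$ for all $(u,p,t)\in W\cap Q$.*

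*Proof.* Otherwise, for each $R$ there are such a set $W_R$ and an element $w_R\in W_R\cap Q$ whose first component has norm greater than $\varepsilon$. Along a subsequence, $w_R$ converges and $W_R$ converges in the Painlevé–Kuratowski sense to a set $W$ [17, Theorem 4.18]. Then $W$ is a $c$-set containing $0$ and an element with $|u|\ge\varepsilon$.

Given $\zeta\in\mathbb R^n$, choose $w_R'\in W_R$ with $P(w_R')\to\zeta$. This sequence is bounded by (2.6), because $\alpha>1$. Its cluster points lie in $W$, so $P(W)=\mathbb R^n$. By (2.5), the rule $\psi(P(u,p,t))=u$, for $(u,p,t)\in W$, defines a continuous mapping $\psi:\mathbb R^n\to\mathbb R^k$.

Fix $\zeta_0\in\mathbb R^n$, $v\in\mathbb R^k$, and an integer $j\ge1$. Define
$$\zeta_{i+1}=\zeta_i+j^{-1}\big(v,\langle v,\psi(\zeta_i)\rangle\big),\qquad0\le i<j.$$
For consecutive points, the first term on the right of (2.5) vanishes. Hence $|\psi(\zeta_{i+1})-\psi(\zeta_i)|\le(|v|/(cj))^{1/a}$. As $a<1$,
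$$\max_{i\le j}|\psi(\zeta_i)-\psi(\zeta_0)|\le j\left(\frac{|v|}{cj}\right)^{1/a}\longrightarrow0\qquad(j\to\infty).$$
Consequently, the endpoint $\zeta_j$ tends to $\zeta_0+(v,\langle v,\psi(\zeta_0)\rangle)$. By continuity, $\psi$ takes the value $\psi(\zeta_0)$ there.

Thus $\psi$ is constant on the hyperplane through $\zeta_0$ with slope $\psi(\zeta_0)$. Hyperplanes with different slopes intersect, so $\psi$ is constant on $\mathbb R^n$. Since $\psi(0)=0$, this contradicts the existence of an element of $W$ with $|u|\ge\varepsilon$. □

**Lemma 3.3.** *If $A\subset\mathbb R^n$ is $\alpha$-admissible, then $\mathcal N(A,\delta)=o(\delta^{-D_n(\alpha)})$ as $\delta\to0$.*

*Proof.* We proceed in four steps.

*Step 1.* Divide each nonzero $\nu(x)$ by its maximum norm, and replace zero values by $e_n$. For $x\ne y$, the maximum in (2.2) is attained by a positive term, so (2.2) persists with another constant $c$.

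Split $A$ into $2n$ parts according to a coordinate of $\nu$ that equals $\pm1$. It suffices to treat one part. After permuting and reflecting coordinates, we may therefore assume that $\nu(x)=(p(x),1)$ with $|p(x)|\le\sqrt k$. Let $G$ be the closure of $\{(u,p(x),t):x=(u,t)\in A\}$. It is a compact $c$-set with $A\subset\pi(G)$. Put $Z=P(G)$.

*Step 2.* Call a sequence $(g_i)$ in $J$ *$r$-separated* if $g_j\notin T_{g_i,r}(Q)$ whenever $i<j$. For fixed $r$ and $g$ in a bounded set, $T_{g,r}(Q)$ contains a ball about $g$ whose radius is bounded below. Hence $r$-separated sequences in a given bounded set have bounded length.

For $0<r\le1$, successive selection thus gives an $r$-separated sequence $g_1,\dots,g_I$ in $G$ such that $G\subset\bigcup_iT_i(Q)$. Here we write $T_i=T_{g_i,r}$ and $\Phi_i=\Phi_{g_i,r}$.

We claim that, for each $R\ge1$, no point belongs to more than $b(R)$ of the sets $\Phi_i(B_R)$, where $b(R)$ does not depend on $r$. Consider the indices $i$ of the sets containing a given point, and fix one such index $i_0$. By (2.4), the elements $w_i=T_{i_0}^{-1}(g_i)$ form a $1$-separated sequence in a $c$-set containing $0$, and $\Phi_{w_i,1}(B_R)$ meets $B_R$. For $w_i=(u,p,t)$, the latter fact gives
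$$|p|\le2R,\qquad|t|\le2R+R|u|.$$
By (2.6), $c|u|^\alpha\le2R+3R|u|$. So the $w_i$ lie in a bounded set independent of $r$, which proves the claim.

The set $\Phi_i(B_R)$ has volume $r^q\operatorname{vol}(B_R)$. It lies within distance $c_Rr^a$ of $Z$, where $c_R$ depends only on $R$ and $G$. Comparing volumes for $R=1$, we obtain
$$I\le c_1r^{-q},\tag{3.1}$$
with $c_1$ independent of $r$.

*Step 3.* Fix $\varepsilon\in(0,1)$ and take $R$ from Lemma 3.2. Call $i$ *good* if $T_i^{-1}(G)$ satisfies the hypothesis of that lemma, and *bad* otherwise.

Since $P(T_i^{-1}(G))=\Phi_i^{-1}(Z)$, for bad $i$ the set $\Phi_i(B_{R+1})\setminus Z$ has volume at least $r^q\operatorname{vol}(B_{1/R})$. The number $I'$ of bad indices therefore satisfies
$$I'r^q\operatorname{vol}(B_{1/R})\le b(R+1)\operatorname{vol}\{\zeta:0<d(\zeta,Z)\le c_{R+1}r^a\}.$$
The right side tends to zero with $r$, because $Z$ is compact. Hence $I'=o(r^{-q})$.

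*Step 4.* Let $p_i$ be the middle component of $g_i$. The set $\pi(G\cap T_i(Q))$ lies in
$$\pi(g_i)+\{(ru,\ r^\alpha t-r\langle p_i,u\rangle):|u|\le\theta,\ |t|\le1\},$$
where $\theta=\varepsilon$ for good $i$, by Lemma 3.2, and $\theta=1$ for bad $i$.

If $r^\alpha\le\delta\le\varepsilon r$, this plate is covered by at most $c_2(\theta r/\delta)^k$ balls of radius $\delta$, with $c_2$ depending only on $n$. By (3.1) and Step 3,
$$\mathcal N(A,\delta)\le c_2(r/\delta)^kr^{-q}\big(c_1\varepsilon^k+o(1)\big)\qquad(r\to0).$$
For small $\delta$, we may take either $r=\delta/\varepsilon$ or $r=\delta^{1/\alpha}$. These choices give
$$\limsup_{\delta\to0}\delta^q\mathcal N(A,\delta)\le c_1c_2\varepsilon^q,\qquad\limsup_{\delta\to0}\delta^{(q+ka)/\alpha}\mathcal N(A,\delta)\le c_1c_2\varepsilon^k.$$
Let $\varepsilon\to0$ and use (2.3). □

**Lemma 3.4.** *There is a compact $\alpha$-admissible set $A=\{0\}\cup\bigcup_{j\ge1}A_j$ with $\dim_HA=D_n(\alpha)$. The sets $A_j$ are nonempty and satisfy $A_j\subset B(4^{-j}e_n,4^{-j}/10)$. The mapping in (2.2) can be chosen with $\nu(0)=e_n$ and $\|\nu\|\le\sqrt2$.*

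*Proof.* Fix $0<s<D_n(\alpha)$. We first construct an admissible set of dimension at least $s$. Put $\chi=\max\{s,k+\alpha(s-k)\}$. By (2.3), $\chi<q$.

*Step 1.* For $\rho>0$ with $\rho^a\le1/4$, enumerate as $(v_i,\tau_i)$, $1\le i\le I$, all pairs in $8\rho^a\mathbb Z^k\times8\rho^\alpha\mathbb Z$ with $|v_i|,|\tau_i|\le1/4$. Their number is at least $\rho^{-q}$ times a positive constant depending only on $n$. We can therefore fix $\rho$ so small that
$$I\rho^\chi>1.\tag{3.2}$$
Let $g_i=(v_i,v_i,\tau_i-|v_i|^2/2)$ and $T_i=T_{g_i,\rho}$. The bounds on $v_i,\tau_i,\rho$ give $T_i(Q)\subset\operatorname{int}Q$.

For $w=(u,p,t)$ and $w'=(u',p',t')$ in $Q$, and $v=v_i-v_j$, expansion yields
$$\Delta(T_iw,T_jw')=\tau_i-\tau_j+\tfrac12|v|^2+\langle\rho^ap-\rho u',v\rangle+\rho^\alpha\Delta(w,w').$$
Since $|\Delta(w,w')|\le4$,
$$\Gamma(T_iw,T_jw')\ge|\tau_i-\tau_j|+\tfrac12|v|^2-2\rho^a|v|-4\rho^\alpha.$$
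Let $i\ne j$. If $v=0$, then $|\tau_i-\tau_j|\ge8\rho^\alpha$. If $v\ne0$, then $|v|\ge8\rho^a$, and so
$$\tfrac12|v|^2-2\rho^a|v|\ge16\rho^{2a}\ge16\rho^\alpha.$$
In both cases the lower bound for $\Gamma$ is at least $4\rho^\alpha$. By compactness of $Q$, the properties
$$T_i(Q)\subset Q,\qquad\Gamma(T_iw,T_jw')\ge\rho^\alpha\quad(i\ne j,\ w,w'\in Q)\tag{3.3}$$
survive all sufficiently small changes of the first and third components of the $g_i$, that is, of the vectors $b_i=\pi(g_i)$.

*Step 2.* For any such choice of the $b_i$, let
$$G=\bigcap_{j\ge1}\ \bigcup_{i_1,\dots,i_j}T_{i_1}\circ\dots\circ T_{i_j}(Q).$$
By (3.3), the sets $T_i(Q)$ are disjoint subsets of $Q$. Thus $G$ is nonempty and compact, and $G=\bigcup_iT_i(G)$. By (2.4), each $j$-fold composition has the form $T_{g,\rho^j}$ with $g\in Q$. In particular, the diameters of the $j$-fold images of $Q$ tend to zero.

For distinct $w,w'\in G$, let $j\ge0$ be the largest integer for which they lie in the same $j$-fold image. Then (2.4) and (3.3) give
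$$\Gamma(w,w')\ge\rho^{\alpha(j+1)},\qquad\|\pi(w)-\pi(w')\|\le6\rho^j.$$
Hence $\pi$ is injective on $G$, and $\pi(G)$ satisfies (2.2) with $\nu(\pi(u,p,t))=(p,1)$ and $c=(\rho/6)^\alpha$. Here $|p|\le1$.

*Step 3.* We have $\pi(G)=\bigcup_i(U_i\pi(G)+b_i)$, where
$$U_i(u,t)=(\rho u,\ \rho^\alpha t-\rho\langle v_i,u\rangle),\qquad\|U_i\|\le5\rho/4<1/3.$$
The maps $U_i$ do not depend on the $b_i$. A product of $j$ of them has the form
$$(u,t)\longmapsto(\rho^ju,\ \rho^{\alpha j}t-\rho^j\langle p,u\rangle),\qquad|p|\le1.$$
This is the diagonal map $(u,t)\mapsto(\rho^ju,\rho^{\alpha j}t)$ followed by a shear whose inverse has norm at most $2$. Therefore
$$\phi^s(U_{i_1}\cdots U_{i_j})\ge2^{-n}\rho^{j\chi}.$$
By (3.2), the series in Lemma 2.2 diverges. The permitted vectors $(b_1,\dots,b_I)$ include an open set, so one of them gives $\dim_H\pi(G)\ge s$.

*Step 4.* A homothety of ratio $\tau$, with the values of $\nu$ unchanged, replaces $c$ in (2.2) by $c\tau^{1-\alpha}$. Shrinking and translating the sets just constructed, we obtain compact sets $A_j\subset B(4^{-j}e_n,4^{-j}/10)$ that satisfy (2.2) with $c=1$ and have $\dim_HA_j\ge D_n(\alpha)-1/j$. Put $A=\{0\}\cup\bigcup_jA_j$ and $\nu(0)=e_n$.

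If $x\in A_j$ and $y\in\{0\}\cup\bigcup_{i>j}A_i$, then $x-y=4^{-j}(e_n+z)$ with $\|z\|\le3/8$. Hence $\|x-y\|<1$ and
$$\langle\nu(x),x-y\rangle\ge4^{-j}(1-3\sqrt2/8)\ge\tfrac14\|x-y\|\ge\tfrac14\|x-y\|^\alpha.$$
Thus $A$ is compact and $\alpha$-admissible, with $\dim_HA\ge D_n(\alpha)$. Lemma 3.3 gives equality. □

**Theorem 3.5.** *Let $X=\mathbb R^n$, $n\ge2$, and put $\alpha=\beta/\gamma$.*

*(a) Assume that $\Omega$ is open and convex and that (H2), (H3), and (H5) hold. Assume also that, for some $\xi\in B_e^*$ and $\mu\in N(\mu_0)$, the function $\varphi_\xi(x,\cdot,\mu)$ is quasiconvex on $\Omega$ for every $x\in E$. Then*
$$\dim_HE\le D_n(\alpha).$$
*If $1<\alpha<2$, then moreover $\mathcal H^{D_n(\alpha)}(E)=0$.*

*(b) For all $\beta>0$ and $0<\gamma\le1$, there is a solvable real-valued problem that satisfies (H1)–(H5) and the assumptions of (a), and for which $E$ is compact and $\dim_HE=D_n(\alpha)$. If $1<\alpha<2$, the mapping $K(\cdot,\lambda)$ can be chosen nonconstant on $E$.*

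*Proof.* (a) By (2.1) and Lemma 3.1, it suffices to consider an $\alpha$-admissible set $A$. The case $\alpha\ge2$ is trivial, and Lemma 3.3 settles $1<\alpha<2$.

If $\alpha<1$, then (2.2) bounds the distances between distinct points from below, so $A$ is finite. If $\alpha=1$, split $A$ into finitely many parts, on each of which $\nu$ stays within $c/2$ of a fixed vector $v$. On such a part, $|\langle v,x-y\rangle|\ge(c/2)\|x-y\|$. Each part is therefore a Lipschitz image of a subset of $\mathbb R$.

(b) Choose $A$ and $\nu$ as follows.

- For $\alpha<1$, take $A=\{0\}$ and $\nu=0$.
- For $\alpha=1$, take the segment from $0$ to $e_n$ and $\nu=e_n$.
- For $1<\alpha<2$, use Lemma 3.4.
- For $\alpha\ge2$, take $A=B(0,1)$ and $\nu(x)=x$.

In each case, $A$ is compact, satisfies (2.2), and has dimension $D_n(\alpha)$. Also $\|\nu\|\le\sqrt2$, and $\langle\nu(0),y\rangle\ge0$ for $y\in A$.

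Extend $\nu$ by zero. Let $Y=\mathbb R$, $C=\mathbb R_+$, $e=1$, $\Omega=\mathbb R^n$, and
$$F(x,y,\mu)=[\langle\nu(x),y-x\rangle]^\gamma,\qquad K(x,\lambda)=A.$$
Then $E=A$, and $F(x,\cdot,\mu)$ is quasiconvex as an increasing function of an affine function. Conditions (H1)–(H5) hold with $\ell=0$, $m=2$, and $h=c^\gamma$. The point $0$ is a solution.

For $1<\alpha<2$, we may instead put $K(x,\lambda)=A\setminus A_j$ for $x\in A_1$, where $j\ge2$, and leave $K$ unchanged elsewhere. Still $E=A$, and $0$ is a solution. The set $A_1$ has positive distance from $A\setminus A_1$, and $A\subset(A\setminus A_j)+B(0,2\cdot4^{-j})$. So (H1) holds with a constant $\ell$ that tends to zero as $j\to\infty$, and (H4) holds for large $j$. □

**Remark 3.6.** In the plane, $D_2(\alpha)=3-2/\alpha$ for $1\le\alpha\le2$. For $n\ge3$, formula (1.2) changes branch at $\alpha=2-2/n$.

For convex data, no Hölder assumption is needed. Let $f$ satisfy (1.1) on $E$, with $f(x,x)\ge0$ and $f(x,\cdot)$ finite and convex on an open convex set containing $E$. Take for $\nu(x)$ a subgradient of $f(x,\cdot)$ at $x$. The sets $\{x\in E:\|x\|\le j,\ \|\nu(x)\|\le j\}$ are then $\beta$-admissible, so $\dim_HE\le D_n(\beta)$. The examples above with $\gamma=1$ attain this bound.

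We turn to the solution set, in arbitrary normed spaces and without quasiconvexity. The scalarization method of [8–10] rests on the following condition at the parameters considered.

- **(H6)** $S_\xi(\lambda,\mu)\ne\emptyset$ for all $\xi\in B_e^*$, and $S(\lambda,\mu)=\bigcup_{\xi\in B_e^*}S_\xi(\lambda,\mu)$.

The equality in (H6) holds whenever $F(x,K(x,\lambda),\mu)+C$ is convex for each $x\in E(\lambda)$, by separation of this set from $-\operatorname{int}C$.

**Theorem 3.7.** *Assume (H1)–(H5) with $\alpha\ge1$, and let (H6) hold at $(\lambda,\mu)$.*

*(a) If $\beta<1+\gamma$, then $S(\lambda,\mu)$ consists of one point $x^*$. Moreover, $F(x^*,y,\mu)\subset C$ for all $y\in K(x^*,\lambda)$.*

*(b) If $\beta\ge1+\gamma$ and $\dim Y=N+1<\infty$, then $\dim_HS(\lambda,\mu)\le N(\beta-\gamma)$.*

*Proof.* We omit the parameters and put $\kappa=h-2m\ell^\gamma>0$.

*Step 1.* Let $\xi=(1-t)\eta+t\zeta$, with $\eta,\zeta\in B_e^*$ and $t\in[0,1]$. Let $x\in S_\xi$, $y\in S_\eta$, and $\delta=\|x-y\|$.

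Since $y\in K(y)$, condition (H1) gives a point of $K(x)$ within distance $\ell\delta^\alpha$ of $y$. By (2.1) and (H4), $\varphi_\xi(x,y)\ge-m\ell^\gamma\delta^\beta$. Likewise, $\varphi_\eta(y,x)\ge-m\ell^\gamma\delta^\beta$. An infimum of linear functions is concave, so (2.1) gives
$$\varphi_\xi(y,x)\ge(1-t)\varphi_\eta(y,x)+t\varphi_\zeta(y,x)\ge-m\ell^\gamma\delta^\beta-tm\delta^\gamma.$$
Condition (H3) now yields
$$\kappa\delta^\beta\le mt\,\delta^\gamma.\tag{3.4}$$
Taking $t=0$ shows that each $S_\xi$ is a single point, which we denote by $x^\xi$.

*Step 2.* Let $\eta,\zeta\in B_e^*$ and $\xi_t=(1-t)\eta+t\zeta$. For $0\le s<t\le1$,
$$\xi_t=\Big(1-\frac{t-s}{1-s}\Big)\xi_s+\frac{t-s}{1-s}\,\zeta,\qquad\xi_s=\Big(1-\frac{t-s}{t}\Big)\xi_t+\frac{t-s}{t}\,\eta.$$
Since $\max\{1-s,t\}\ge1/2$, inequality (3.4) shows that either $x^{\xi_s}=x^{\xi_t}$ or
$$\kappa\|x^{\xi_s}-x^{\xi_t}\|^{\beta-\gamma}\le2m(t-s).$$
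If $\beta=\gamma$, the mapping $t\mapsto x^{\xi_t}$ is therefore locally constant. If $\gamma<\beta<1+\gamma$, it is Hölder continuous with exponent greater than one. In either case it is constant.

Thus all the points $x^\xi$ equal one point $x^*$, and (H6) gives $S=\{x^*\}$. For $y\in K(x^*)$, every $\xi\in C^*$ is nonnegative on $F(x^*,y)$. Hence $F(x^*,y)\subset C$, which proves (a).

*Step 3.* In case (b), $B_e^*$ is convex and has dimension at most $N$. It contains a relative ball with some center $\xi_0$ and radius $r_0>0$. For distinct $\eta,\eta'\in B_e^*$ with $t=\|\eta-\eta'\|/r_0\le1$, we have
$$(1-t)\eta+t\xi_0=(1-t)\eta'+t\zeta,\qquad\zeta=\xi_0+\frac{1-t}{t}(\eta-\eta')\in B_e^*.$$
Two applications of (3.4) give $\|x^\eta-x^{\eta'}\|\le2(mt/\kappa)^{1/(\beta-\gamma)}$. So $S$ is the image of $B_e^*$ under a locally Hölder mapping of exponent $1/(\beta-\gamma)$, and (b) follows. □

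The next example shows that the threshold in (a) and the bound in (b) are sharp whenever $0<\gamma\le1$.

**Example 3.8.** Let $N\ge1$, $0<\gamma\le1$, and $\beta\ge1+\gamma$. Put $\varrho=\beta-\gamma$, $\theta=\gamma/\varrho\le1$, and $X=L^\varrho(0,N)$. For $s\in[0,1]^N$, let $x_s$ be the indicator function of $\bigcup_{i=1}^N(i-1,i-1+s_i)$. Then $\|x_s-x_{s'}\|^\varrho=\|s-s'\|_1$, so the set $A=\{x_s:s\in[0,1]^N\}$ has dimension $N\varrho$.

Take $K\equiv A=\Omega$, $Y=\mathbb R^{N+1}$, $C=\mathbb R_+^{N+1}$, and $e=(1,\dots,1)$. Define
$$F(x_s,x_{s'},\mu)=\sum_{i=1}^N[s_i'-s_i]^\theta(s_ie-Ne_i),$$
and let $F=0$ off $A\times A$. Conditions (H1), (H2), (H4), and (H5) hold with $\ell=0$, $\alpha=\beta/\gamma$, and $m=2N^2$. Condition (H3) follows from
$$\varphi_\xi(x_s,x_{s'},\mu)+\varphi_\xi(x_{s'},x_s,\mu)=-\sum_i|s_i-s_i'|^{1+\theta}\le-N^{-\theta}\|x_s-x_{s'}\|^\beta.$$
The set $F(x_s,A,\mu)$ is a sum of segments and hence is convex. For $\xi\in B_e^*$, the choice $s_i=\min\{N\xi_i,1\}$ gives a point $x_s\in S_\xi$, so (H6) holds. Every $s\in[0,1]^N$ arises in this way. Therefore $S(\lambda,\mu)=A$ has dimension $N(\beta-\gamma)$.

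**Corollary 3.9.** *Assume (H1)–(H5). Suppose that $E$ is convex and that, for some $\lambda\in N(\lambda_0)$, the closure of $K(x,\lambda)$ is not the same for all $x\in E$. Then $\alpha=1$, and the following hold.*

*(a) The solution set is a single point at all parameters where (H6) holds.*

*(b) If, for some $\xi\in B_e^*$ and $\mu\in N(\mu_0)$, the function $\varphi_\xi(x,\cdot,\mu)$ is quasiconvex on $E$ for every $x\in E$, then $E$ lies on a line.*

*Proof.* The set $E$ contains a nontrivial segment. On it, (H3) and (2.1) give $h\|x-y\|^\beta\le2m\|x-y\|^\gamma$, so $\alpha\ge1$.

Dividing a segment $[x,y]\subset E$ into $j$ equal parts bounds the Hausdorff distance between $K(x,\lambda)$ and $K(y,\lambda)$ by $\ell j^{1-\alpha}\|x-y\|^\alpha$. For $\alpha>1$ this tends to zero, contrary to the assumption. Thus $\alpha=1$ and $\beta=\gamma$, and (a) follows from Theorem 3.7.

In case (b), suppose that $E$ contains a nondegenerate triangle. Give its plane a Euclidean norm, and apply Lemma 3.1 with both $E$ and $\Omega$ replaced by the relative interior of the triangle. This interior is then a countable union of $1$-admissible sets. By the proof of Theorem 3.5(a), it has dimension at most one, a contradiction. □

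Finally, the quasiconvexity in Theorem 3.5 and Corollary 3.9(b) cannot be replaced by the convexlikeness assumed in [10].

**Example 3.10.** Let $X=\Omega=\mathbb R^n$, $Y=\mathbb R$, $C=\mathbb R_+$, $e=1$, and
$$K(x,\lambda)=B\Big(0,\frac{3+\|x\|}{4}\Big),\qquad F(x,y,\mu)=\|y\|-\|x\|-\|x-y\|.$$
Then $E=B(0,1)$ and $F(x,y,\mu)+F(y,x,\mu)=-2\|x-y\|$. Conditions (H1)–(H5) hold with $\alpha=\beta=\gamma=1$, $\ell=1/4$, and $h=m=2$. Every real-valued function is convexlike, and $0$ is a solution. Here $\dim_HE=n$, although $D_n(1)=1$. Corollary 3.9(a) still applies and gives $S(\lambda,\mu)=\{0\}$.
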